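\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Badd}{B_{\rm add}}
\newcommand{\Bmul}{B_{\rm mul}}
\newcommand{\Bfict}{B_{\rm fict}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Sharp bounds for auxiliary space preconditioners for VEMs]
{Sharp bounds for auxiliary space preconditioners for virtual element methods on polyhedral meshes}
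\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Virtual element methods, auxiliary space preconditioner, slivers, Steiner points, jump coefficients, lower bounds}

\begin{abstract}
In this paper, we determine how well Zhu's auxiliary space preconditioners for the linear virtual element method can perform in three dimensions, when the auxiliary mesh subdivides the cells, keeps their faces, and has at most $m$ added nodes. We consider pointwise smoothers, coefficients of contrast $J$, and regular meshes of a cube that can be subdivided without added nodes. The meshes have about $N=h^{-3}$ convex cells with triangular, possibly coplanar, faces. For $m$ up to a small fixed fraction of $N$, the best attainable condition number of the additive and multiplicative preconditioners is, in the worst case, of order $J\min\{(N/m)^2,h^{-2}\}$. Thus, on the original vertices, they can be no better than no preconditioner, and the uniform bound stated for them fails in three dimensions. We also find the sharp dependence on the flatness of the auxiliary tetrahedra for constant coefficients, and show that Delaunay subdivision loses robustness on a randomly perturbed mesh of tetrahedra and octahedra.
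\end{abstract}

\maketitle

\section{Introduction}

In this paper, we prove matching lower and upper bounds for the auxiliary space preconditioners introduced by Zhu \cite{Zhu18,Zhu20} for the virtual element method (VEM). The model problem is
\begin{equation}\label{eqn:model}
-\nabla\cdot(\kappa\nabla u)=f\ \text{ in }\Omega=(0,1)^3,\qquad u|_{\partial\Omega}=0 .
\end{equation}
Here $\kappa$ is constant on each cell of a polyhedral mesh of size $h$, and $1\le\kappa\le J$. We write $N=h^{-3}$, which is comparable to the number of cells.

The VEM \cite{Basic} discretizes \eqref{eqn:model} on general polytopes. Its analysis often assumes that every cell has a regular ``virtual triangulation'' \cite{ChenHuang,HuangYu}, which is never computed. Solvers for the VEM include substructuring methods \cite{BPP}, agglomeration multigrid \cite{ABBV}, two-level Schwarz methods \cite{CalvoHerrera}, and nodal auxiliary space methods for mixed elements \cite{BoonNilsson}.

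The preconditioners of \cite{Zhu18} follow the framework of Xu \cite{Xu96} and are especially simple. Each cell is divided into simplices, for instance by the Delaunay triangulation of its vertices, so that the edges of the cell are kept. The $\P_1$ finite element matrix on this mesh is the coarse operator. For the linear VEM the two spaces have the same nodes, and the transfer matrix is the identity. According to \cite[Theorem 3.6 and Corollary 3.7]{Zhu18}, the condition numbers are bounded independently of $h$ and $\kappa$ in two and three dimensions. The argument takes the auxiliary mesh to inherit the regularity of the virtual triangulation. This is correct in the plane (Proposition~\ref{prop:2d}) and for the cubic meshes tested in \cite{Zhu18}. We show that it is false in general in three dimensions, that the conclusions fail with it, and how many added nodes (\emph{Steiner points}) a repair requires.

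Our results concern the linear VEM with pointwise smoothers, on regular meshes of convex cells with triangular, possibly coplanar, faces. The auxiliary meshes subdivide the cells and keep their faces. Let $A$ be the VEM matrix and $B$ the additive or multiplicative preconditioner.
\begin{enumerate}
\item Among meshes that can be subdivided without Steiner points, the worst-case value of the best condition number attainable with $m$ Steiner points is
\[
\cK(BA)\simeq J\min\{(N/m)^2,\ h^{-2}\},\qquad 0\le m\le\gamma_0N,
\]
where $\gamma_0>0$ is an absolute constant (Corollary~\ref{cor:sharp}). Since $\cK(A)\lesssim Jh^{-2}$, even $N^{2/3}$ optimally placed points may bring no gain over the unpreconditioned system. One point in every cell gives $\cK(BA)\simeq1$.
\item If $\kappa\equiv1$ and the mesh has a subdivision without Steiner points whose tetrahedra have volume at least $\eps h^3/6$, the corresponding worst-case value is $\min\{\eps^{-1/2},(N/m)^2,h^{-2}\}$, in the same range of $m$.
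\item The failure of the Delaunay subdivision needs no fine tuning. On a randomly perturbed mesh of tetrahedra and strictly convex octahedra, with a suitable periodic coefficient, $\cK(BA)\simeq\min\{J,h^{-3/2}\}$ with high probability. The fictitious space preconditioner has condition number of order $h^{-3/2}$ there, even for $\kappa\equiv1$ (Theorem~\ref{thm:random}).
\end{enumerate}

Two ingredients of our main example are classical. The first is the prism with cyclically arranged diagonals, due to Sch\"onhardt \cite{Sch}. The second is that bands of degenerate elements force $\P_1$ functions to be nearly linear along lines, as shown in the plane by Babu\v ska and Aziz \cite{BA} and Ku\v cera \cite{Kucera}. Nearly flat tetrahedra, or \emph{slivers}, are a familiar defect of Delaunay meshes \cite{CDEFT}. Their effect on approximation is studied in \cite{Taming}, where isolated slivers are shown to be harmless, and multigrid on meshes with poor regions is studied in \cite{ChenWells}. In these works the bad elements belong to a given simplicial mesh. Here the given mesh is regular, and the slivers are forced on every subdivision. They are arranged in helices, so that a sparse set of Steiner points cannot release the constraints. We are not aware of an earlier lower bound of this kind.

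The paper is arranged as follows. Section~\ref{sec:vem} describes the discretization. Section~\ref{sec:aux} defines the preconditioners and proves the upper bounds. Section~\ref{sec:lower} contains the main example, Section~\ref{sec:del} treats Delaunay subdivisions, and Section~\ref{sec:con} lists what remains open. We write $x\lesssim y$ if $x\le Cy$, with $C$ depending only on the constants in ({\bf A}), \eqref{eqn:stab} and \eqref{eqn:R} below, and $x\simeq y$ if $x\lesssim y\lesssim x$. For symmetric matrices these relations refer to quadratic forms. We set $N/0=\infty$.

\section{Virtual Element Methods}\label{sec:vem}

We write $\|\cdot\|_G$ for the $L^2(G)$ norm and omit $G=\Omega$. Let $\cT_h$ be a face-to-face partition of $\Omega$ into convex polyhedra, called cells, whose boundaries are divided into triangles, called faces. As usual in the VEM, adjacent faces may be coplanar. We use the following quantitative form of the mesh assumption in \cite{ChenHuang,Zhu18}.
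\begin{enumerate}
\item[({\bf A})] Each cell $K$ has diameter at most $C_Ah$. It has a conforming tetrahedral subdivision $\cT_K$ whose boundary triangles are the faces of $K$ and whose elements have volume at least $h^3/C_A$.
\end{enumerate}
The $\cT_K$ together form a shape regular, quasi-uniform triangulation $\cS_h$ of $\Omega$. Each $\cT_K$ has boundedly many elements, and each vertex lies in boundedly many cells.

The space $V_h\subset H_0^1(\Omega)$ consists of the continuous functions that are linear on each face and harmonic in each cell. We identify $v\in V_h$ with its values at the interior vertices. Let $a(u,v)=\int_\Omega\kappa\nabla u\cdot\nabla v$. Of the VEM bilinear form $a_h=\sum_Ka_h^K$ we use only the standard stability property
\begin{equation}\label{eqn:stab}
a_h^K(v,v)\simeq\kappa_K\|\nabla v\|_K^2,\qquad v\in V_h .
\end{equation}
Let $A$ be the matrix of $a_h$ and $D$ its diagonal. For a polytope $G$, let $\osc_Gv$ be the largest difference between the values of $v$ at two vertices of $G$.

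\begin{lemma}\label{lem:energy}
For $v\in V_h$,
\begin{equation}\label{eqn:energy}
\|v\|_A^2\simeq h\sum_K\kappa_K(\osc_Kv)^2,\qquad D_{xx}\simeq h\sum_{K\ni x}\kappa_K .
\end{equation}
Moreover, there is a $\P_1$ function $\tilde v$ on $\cS_h$ that equals $v$ on all faces and satisfies $\|\nabla\tilde v\|_K^2\lesssim h(\osc_Kv)^2$ for all $K$. In particular, $\|\nabla\tilde v\|\lesssim\|v\|_A$.
\end{lemma}

\begin{proof}
Give each interior node of $\cT_K$ the value of $v$ at some vertex of $K$. This defines $\tilde v$. By the Dirichlet principle and shape regularity,
\[
\|\nabla v\|_K^2\le\|\nabla\tilde v\|_K^2\lesssim h(\osc_Kv)^2 .
\]
Conversely, let $F$ be a face of $K$, let $T\in\cT_K$ contain $F$, and let $\bar v$ be the mean of $v$ on $T$. Since $v$ is linear on $F$, the trace and Poincar\'e inequalities give
\[
h^2(\osc_Fv)^2\lesssim\|v-\bar v\|_F^2\lesssim h\|\nabla v\|_T^2 .
\]
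Summing along a chain of faces yields $h(\osc_Kv)^2\lesssim\|\nabla v\|_K^2$. Now use \eqref{eqn:stab}, and take a nodal basis function for $v$ to obtain $D_{xx}$.
\end{proof}

It follows that $A\lesssim D$. With the Poincar\'e inequality it also follows that $\cK(A)\lesssim Jh^{-2}$, as in \cite[Lemma 2.2]{Zhu18}.

\section{Auxiliary Space Preconditioners}\label{sec:aux}

An \emph{auxiliary mesh} is a conforming tetrahedral mesh that subdivides every cell and has every face of $\cT_h$ among its triangles. Its nodes that are not vertices of $\cT_h$ are the Steiner points. They lie in the interiors of cells. Let $V_h^c\subset H_0^1(\Omega)$ be the $\P_1$ space on this mesh and $A_c$ the matrix of $a$ on $V_h^c$. As in \cite{Zhu18}, $\Pi w\in V_h$ is the cellwise harmonic extension of $w\in V_h^c$ from the faces. Thus $\Pi$ keeps the vertex values and is onto. The Dirichlet principle gives
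\begin{equation}\label{eqn:pistab}
\|\Pi w\|_A^2\lesssim a(w,w).
\end{equation}

The smoother is a symmetric matrix $R$ with
\begin{equation}\label{eqn:R}
R\simeq D^{-1},\qquad R\le A^{-1}.
\end{equation}
This covers damped Jacobi and any fixed number of symmetric Gauss--Seidel sweeps; see \cite[Lemma 3.3]{Zik}. The three preconditioners are
\begin{gather*}
\Bfict=\Pi A_c^{-1}\Pi^t,\qquad \Badd=R+\Bfict,\\
I-\Bmul A=(I-RA)(I-\Bfict A)(I-RA).
\end{gather*}
From now on, $B$ denotes either $\Badd$ or $\Bmul$. Set
\[
Q(v)=\min_{w\in V_h^c}\big\{\|v-\Pi w\|_D^2+a(w,w)\big\},\qquad
Q_0(v)=\min_{\Pi w=v}a(w,w).
\]
The next lemma is a two-sided form of the standard theory \cite{Nep,Xu96}.

\begin{lemma}\label{lem:red}
For every auxiliary mesh,
\[
\cK(BA)\simeq\sup_{v\ne0}\frac{Q(v)}{\|v\|_A^2},\qquad
\cK(\Bfict A)\lesssim\sup_{v\ne0}\frac{Q_0(v)}{\|v\|_A^2}.
\]
The second relation is an equivalence if some interior vertex belongs only to tetrahedral cells.
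\end{lemma}

\begin{proof}
Write $G=\Bfict$ and $B_0=D^{-1}+G$. Clearly $\Badd\simeq B_0$. Also,
\[
\Bmul=2R-RAR+(I-RA)G(I-AR),\qquad R\le 2R-RAR\le2R .
\]
By \eqref{eqn:pistab} we have $G\lesssim A^{-1}$, so $\|ARr\|_G^2\lesssim r^tRARr\le r^tRr$ for every vector $r$. The triangle inequality for $\|\cdot\|_G$, used in both directions, gives $\Bmul\simeq B_0$.

Next, $B_0\lesssim A^{-1}$ and $\lambda_{\max}(B_0A)\ge\lambda_{\max}(D^{-1}A)\ge1$. Hence $\lambda_{\max}(B_0A)\simeq1$. For a surjective matrix $P$ and a symmetric positive definite matrix $M$,
\[
v^t(PM^{-1}P^t)^{-1}v=\min_{Py=v}y^tMy .
\]
Therefore $v^tB_0^{-1}v=Q(v)$ and $v^tG^{-1}v=Q_0(v)$, and the two suprema equal $1/\lambda_{\min}(B_0A)$ and $1/\lambda_{\min}(GA)$.

Finally, $\lambda_{\max}(GA)=\sup_w\|\Pi w\|_A^2/a(w,w)\lesssim1$. The hat function of a vertex that belongs only to tetrahedral cells lies in $V_h\cap V_h^c$, and it gives the reverse inequality.
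\end{proof}

For the upper bounds we assume the following, for some $0<\eps\le1$.
\begin{enumerate}
\item[({\bf B}$_\eps$)] There is an auxiliary mesh $\cT^0$ without Steiner points whose elements have volume at least $\eps h^3/6$.
\end{enumerate}
A \emph{repair} of $\cT^0$ is obtained by switching to $\cT_K$ in some set of cells, possibly empty. The barycentric coordinates of an element $T$ of a repair have gradients $\lesssim h^2/|T|$. Hence, for linear $w$,
\begin{equation}\label{eqn:flat}
\|\nabla w\|_T^2\lesssim\eps^{-1}h(\osc_Tw)^2 .
\end{equation}

Let $I_c$ be nodal interpolation onto $V_h^c$, and let $\|g\|_*^2=\sum_Kh^3\|g\|_{L^\infty(K)}^2$. At a vertex of $K$, a Lipschitz function $g$ differs from its mean over $K$ by at most $C_Ah\|\nabla g\|_{L^\infty(K)}$. Apply this to $g=\tilde v-u$, where $u$ is Lipschitz and vanishes on $\partial\Omega$. Since $\|\nabla\tilde v\|_*\lesssim\|\nabla\tilde v\|$, the choice $w=I_cu$ gives
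\begin{equation}\label{eqn:Qu}
Q(v)\lesssim J\big(h^{-2}\|\tilde v-u\|^2+\|\nabla\tilde v\|^2+\|\nabla u\|_*^2+\|\nabla I_cu\|^2\big).
\end{equation}

\begin{lemma}\label{lem:up1}
For every repair of $\cT^0$ and every $v\in V_h$,
\[
Q(v)\le Q_0(v)\lesssim\eps^{-1}\|v\|_A^2,\qquad
Q(v)\lesssim J\min\{\eps^{-1/2},h^{-2}\}\|v\|_A^2 .
\]
\end{lemma}

\begin{proof}
For the first bound, take $w=I_c\tilde v$ and use \eqref{eqn:flat} and \eqref{eqn:energy}. The bound $Jh^{-2}$ follows from \eqref{eqn:Qu} with $u=0$ and the Poincar\'e inequality.

It remains to prove the bound $J\eps^{-1/2}$ when $H:=h\eps^{-1/4}\le1$. Extend $\tilde v$ to $\R^3$ by odd reflections across the sides of the cube. Let $u$ be its convolution with a radial mollifier of radius $H$. Then $u=0$ on $\partial\Omega$, $\|\tilde v-u\|\lesssim H\|\nabla\tilde v\|$, and
\[
\|\nabla u\|_{L^\infty(K)}^2+H^2\|\nabla^2u\|_{L^\infty(K)}^2\lesssim H^{-3}\|\nabla\tilde v\|_{K_H}^2,
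\]
where $K_H$ is the $H$-neighborhood of $K$. Each point lies in $\lesssim(H/h)^3$ of the sets $K_H$, so
\[
\|\nabla u\|_*^2+H^2\|\nabla^2u\|_*^2\lesssim\|\nabla\tilde v\|^2 .
\]
On each cell, subtract a linear Taylor polynomial of $u$ and apply \eqref{eqn:flat} to the interpolant of the remainder. This gives
\[
\|\nabla I_cu\|^2\lesssim\|\nabla u\|_*^2+\eps^{-1}h^2\|\nabla^2u\|_*^2 .
\]
By \eqref{eqn:Qu}, $Q(v)\lesssim J\big((H/h)^2+\eps^{-1}(h/H)^2\big)\|\nabla\tilde v\|^2\lesssim J\eps^{-1/2}\|v\|_A^2$.
\end{proof}

\begin{lemma}\label{lem:up2}
For $1\le m\le N$ there is a repair of $\cT^0$, independent of $\kappa$ and with at most $m$ Steiner points, such that $Q(v)\lesssim J(N/m)^2\|v\|_A^2$ for all $v\in V_h$.
\end{lemma}

\begin{proof}
Let $M=\lfloor\gamma mh^2\rfloor$, where $\gamma\le1$ is a small constant. If $M=0$, then $N/m\gtrsim h^{-1}$ and Lemma~\ref{lem:up1} applies. Otherwise let $H=1/M\ge h$, and take a uniform tetrahedral mesh of $\Omega$ of size $H$. It has $\lesssim H^{-3}$ triangles, and each of them meets $\lesssim(H/h)^2$ cells. Switch to $\cT_K$ in these $\lesssim Mh^{-2}$ cells. For small $\gamma$ this adds at most $m$ nodes.

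Let $u$ be the Scott--Zhang interpolant \cite{SZ} of $\tilde v$ on the mesh of size $H$. It vanishes on $\partial\Omega$ and satisfies
\[
H^{-1}\|\tilde v-u\|+\|\nabla u\|\lesssim\|\nabla\tilde v\| .
\]
Each coarse element meets $\lesssim(H/h)^3$ cells, so $\|\nabla u\|_*\lesssim\|\nabla u\|$. On a cell that was not switched, $u$ is linear and $I_cu=u$. On a switched cell the auxiliary mesh is shape regular. Hence $\|\nabla I_cu\|\lesssim\|\nabla u\|_*$. The claim follows from \eqref{eqn:Qu}, because $H/h\lesssim N/m$.
\end{proof}

Together with Lemma~\ref{lem:red}, these estimates give the upper bound.

\begin{theorem}\label{thm:upper}
Assume {\rm({\bf A})} and {\rm({\bf B}$_\eps$)}. For $0\le m\le N$ there is an auxiliary mesh with at most $m$ Steiner points such that, for all coefficients with $1\le\kappa\le J$,
\[
\cK(BA)\lesssim\min\big\{\eps^{-1},\ J\eps^{-1/2},\ J(N/m)^2,\ Jh^{-2}\big\},\qquad
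\cK(\Bfict A)\lesssim\eps^{-1}.
\]
\end{theorem}

\begin{remark}\label{rem:one}
One Steiner point per cell always suffices for a uniform bound. By ({\bf A}) and convexity, $K$ contains a ball of radius $\gtrsim h$. Joining its center to the faces gives tetrahedra of volume $\gtrsim h^3$. The first estimate of Lemma~\ref{lem:up1} then holds with a constant in place of $\eps^{-1}$. This recovers the conclusion of \cite{Zhu18} for that auxiliary mesh.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

Let $n=1/h\ge16$ be a multiple of $8$. We rescale $\Omega$ to $(0,n)^3$, which multiplies $A$, $D$ and $A_c$ by a common factor. In these units, \eqref{eqn:energy} holds with $1$ in place of $h$.

\subsection{The Mesh}

Set
\[
e=(0,0,1),\qquad d_1=(1,0,0),\qquad d_2=(0,1,0),\qquad d_3=(-1,-1,-1),
\]
with the index of $d_i$ taken modulo $3$. These four vectors sum to zero. The Kuhn triangulation of $\R^3$ consists of the tetrahedra
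\[
\conv\{x,\ x+y_1,\ x+y_1+y_2,\ x+y_1+y_2+y_3\},
\]
where $x\in\Z^3$ and $y_1,y_2,y_3$ are distinct members of $\{e,d_1,d_2,d_3\}$. It divides each unit cube into six tetrahedra. It does the same to every lattice parallelepiped spanned by three of the four vectors. A side of such a parallelepiped, with corner $x$ and spanning vectors $y_1,y_2$, carries the diagonal from $x$ to $x+y_1+y_2$.

\medskip\noindent\emph{Step 1: a ring that does not close.}
Let $c_1=0$ and $c_{i+1}=c_i+2d_i$ for $i=1,2,3$. Then
\begin{equation}\label{eqn:hol}
c_4=c_1-2e .
\end{equation}
For $i=1,2,3$ put $b_i=c_i+d_i$ and
\[
(g_{i0},g_{i1},g_{i2},g_{i3})=(-d_i,\ d_{i-1},\ -d_{i+1},\ d_i),\qquad p_{ij}=b_i+g_{ij},
\]
so that $p_{i0}=c_i$ and $p_{i3}=c_{i+1}$. Define nine parallelograms
\[
P_{ij}=b_i+[0,1]g_{i,j-1}+[0,1]g_{ij},\qquad i,j=1,2,3 .
\]
Their corners are listed below.
\begin{center}\scriptsize
\begin{tabular}{c|c|c|c}
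\hline
$i$&$b_i$&$p_{i0},\ p_{i1},\ p_{i2},\ p_{i3}$&remaining corners of $P_{i1},P_{i2},P_{i3}$\\
\hline\hline
1&$(1,0,0)$&$(0,0,0),(0,-1,-1),(1,-1,0),(2,0,0)$&$(-1,-1,-1),(0,-2,-1),(2,-1,0)$\\
2&$(2,1,0)$&$(2,0,0),(3,1,0),(3,2,1),(2,2,0)$&$(3,0,0),(4,2,1),(3,3,1)$\\
3&$(1,1,-1)$&$(2,2,0),(1,2,-1),(0,1,-1),(0,0,-2)$&$(2,3,0),(0,2,-1),(-1,0,-2)$\\
\hline
\end{tabular}
\end{center}
Seen from above, the $P_{ij}$ have disjoint interiors and surround the triangle with corners $(0,0),(2,0),(2,2)$. They lie in $[-1,4]\times[-2,3]$. Two entries of the table lie on the same vertical line only if both are among the $c_i$. The diagonals $p_{i,j-1}p_{ij}$ form a path around the triangle from $c_1$ to $c_4$.

For each point $c=(8k+3,8l+4,0)$ with $0\le k,l<n/8$, consider the \emph{boxes}
\[
c+P_{ij}+[z,z+1]e,\qquad 3\le z\le n-3 .
\]
We call $z$ the \emph{level} of the box. The boxes with the same $c$ form the \emph{tube} at $c$. All boxes lie in the interior of $\Omega$, and their interiors are disjoint.

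\medskip\noindent\emph{Step 2: cutting the boxes.}
Fix a box. Let $u$ be the one of $g_{i,j-1},g_{ij}$ whose second index is even, and let $\bar u$ be the other. Name the bottom corners
\[
b=c+b_i+ze,\qquad p=b+u,\qquad q=b+\bar u,\qquad s=b+u+\bar u,
\]
and the corresponding top corners $b',p',q',s'$. Starting from $p$, the box is spanned by $-u$, $\bar u$ and $e$, which are three of our four vectors. So it is a union of six Kuhn tetrahedra around $pq'$. Its ends carry the diagonals $pq$ and $p'q'$, and its vertical sides carry
\begin{equation}\label{eqn:diag}
pt'\quad\text{and}\quad tq',\qquad t\in\{b,s\}.
\end{equation}
Cut the box along the parallelogram $pqq'p'$ into two prisms. Give this parallelogram the diagonal $qp'$ in place of $pq'$, and keep all other diagonals. Triangulate each prism by joining its centroid to its eight boundary triangles. Outside the boxes, keep the Kuhn triangulation. The result is a conforming triangulation of $\Omega$ with finitely many shapes.

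\medskip\noindent\emph{Step 3: moving the vertices.}
Let $(\alpha_0,\alpha_1,\alpha_2,\alpha_3)=(0,1,-1,0)$. For each odd $z$ with $3\le z\le n-2$, move the corners of $c+P_{ij}+ze$ to the corresponding corners of
\[
c+b_i+ze+[0,1+\alpha_{j-1}\eps]\,g_{i,j-1}+[0,1+\alpha_j\eps]\,g_{ij}.
\]
This is consistent, because points on the vertical lines through $c+c_i$ do not move. All other nodes stay fixed.

Extend the motion to a piecewise linear map $\Phi=\mathrm{id}+\eps\phi$. Here $\phi$ vanishes on $\partial\Omega$ and has an absolute Lipschitz constant. For $0<\eps\le\eps_0$, with $\eps_0$ a small absolute constant, $\Phi$ is therefore a bi-Lipschitz homeomorphism of $\Omega$. It maps our triangulation to a uniformly regular one. We keep the same names for the moved points.

\medskip\noindent\emph{Step 4: the cells.}
Exactly one end of each box has moved. In affine coordinates with axes $u,\bar u,\pm e$, the two ends are
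\[
[0,1]^2\times\{0\}\quad\text{and}\quad[0,1+\alpha\eps]\times[0,1+\beta\eps]\times\{1\},
\qquad|\alpha-\beta|\in\{1,2\}.
\]
Hence the four vertical sides remain planar convex quadrilaterals. The parallelogram $pqq'p'$ becomes a sliver $S=\conv\{p,q,p',q'\}$. Since $|\det(u,\bar u,e)|=1$,
\begin{equation}\label{eqn:S}
|S|=|\alpha-\beta|\,\eps/6,\qquad|(p'-p)-(q'-q)|\lesssim\eps .
\end{equation}

Two triangles of $\partial S$ share the edge $pq'$, and the other two share $qp'$. One pair faces $bb'$ and the other faces $ss'$. Let $t\in\{b,s\}$ be such that the pair sharing $qp'$ faces away from $tt'$. The polytope
\[
O=\conv\{p,q,t,p',q',t'\}
\]
is bounded by this pair, the two end triangles, and two planar quadrilaterals. This surface is also the boundary of the image under $\Phi$ of the prism containing $t$. So that image equals $O$.

We merge the eight tetrahedra of $O$ into one cell, keeping its eight triangular faces. Doing so in every box, and keeping all other tetrahedra as cells, defines the mesh $\cT_{h,\eps}$. All its cells are convex.

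\begin{lemma}\label{lem:mesh}
The mesh $\cT_{h,\eps}$ satisfies {\rm({\bf A})}, with an absolute constant, and {\rm({\bf B}$_\eps$)}. If an auxiliary mesh has no Steiner point in a cell $O$, then the sliver $S\subset O$ is one of its elements.
\end{lemma}

\begin{proof}
For ({\bf A}), let $\cT_O$ consist of the eight merged tetrahedra. For ({\bf B}$_\eps$), divide $O$ into $S$ and the three perturbed Kuhn tetrahedra $ptqq'$, $ptt'q'$ and $pp't'q'$, and use \eqref{eqn:S}.

Suppose now that $O$ contains no Steiner point. The face $pqp'$ belongs to an auxiliary element in $O$, whose fourth vertex is $t$, $t'$ or $q'$. If it is $t$, the edge $tp'$ crosses the mesh edge $pt'$ of \eqref{eqn:diag} in the planar quadrilateral $ptt'p'$. If it is $t'$, the edge $qt'$ crosses the mesh edge $tq'$ in the same way. Both contradict conformity, so the element is $S$.
\end{proof}

Finally we choose the coefficient. For each tube and each $1\le k\le n/2-1$, the Kuhn tetrahedron
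\[
c+2ke+\conv\{0,\ d_1,\ d_1+d_2,\ d_1+d_2+e\}
\]
lies over the central triangle of the tube. Its vertices have not moved, and it is a cell. We call these cells \emph{inclusions}. They are pairwise disjoint. Let $\kappa=J$ on the inclusions and $\kappa=1$ elsewhere.

\subsection{The Condition Number}

Fix an auxiliary mesh for $\cT_{h,\eps}$ with at most $m$ Steiner points. Each sliver forces two vertical slopes of $w\in V_h^c$ to be nearly equal. By \eqref{eqn:hol}, a full turn around a tube compares two slopes on the \emph{same} vertical line.

\begin{lemma}\label{lem:lock}
Fix a tube at $c$, an integer $2\le k\le n/2-2$, and $w\in V_h^c$. Put $U_l=w(c+2le)$. Let $E_k$ be the sum of $\|\nabla w\|_O^2$ over the eighteen cells $O$ of this tube at levels $2k$ and $2k+1$. If none of these cells contains a Steiner point, then
\[
|U_{k+1}-2U_k+U_{k-1}|^2\lesssim\eps E_k .
\]
\end{lemma}

\begin{proof}
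By Lemma~\ref{lem:mesh}, $w$ is linear on the sliver $S$ of each of these cells. By \eqref{eqn:S},
\begin{equation}\label{eqn:link}
\big|[w(p')-w(p)]-[w(q')-w(q)]\big|^2\lesssim\eps^2\big|\nabla w|_S\big|^2\lesssim\eps\|\nabla w\|_S^2 .
\end{equation}
At level $z$, the nine segments $pq$ form a path from $c+ze$ to $c+(z-2)e$. Write $W_z=w(c+ze)$. Adding the nine differences in \eqref{eqn:link} along the path gives
\[
\big|(W_{z+1}-W_z)-(W_{z-1}-W_{z-2})\big|^2\lesssim\eps E_k,\qquad z=2k,\ 2k+1 .
\]
The two expressions inside the absolute value add up to $W_{2k+2}-2W_{2k}+W_{2k-2}$.
\end{proof}

\begin{lemma}\label{lem:wave}
There is an absolute constant $\gamma_0\in(0,1)$ with the following property. If $L$ is an integer with $1\le L\le n/12$ and $m\le\gamma_0N/L$, then some $v\ne0$ in $V_h$ satisfies
\[
Q(v)\gtrsim\min\{JL^2,\ \eps^{-1}L^{-2}\}\,\|v\|_A^2 .
\]
\end{lemma}

\begin{proof}
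Let $0\le\chi\le1$ be a cutoff function that vanishes on $\partial\Omega$, equals $1$ on $[n/4,3n/4]^3$, and satisfies $|\nabla\chi|\lesssim1/n$. Put $\psi(x)=\chi(x)\cos(\pi x_3/2L)$. At the four vertices of the inclusion at $c+2ke$, let $v=\psi(c+2ke)$. At all other vertices, let $v=\psi$. Then $\osc_Kv\lesssim1/L$ on all cells, and $\osc_Kv=0$ on the inclusions. By \eqref{eqn:energy},
\begin{equation}\label{eqn:vA}
\|v\|_A^2\lesssim N/L^2 .
\end{equation}

Consider the $\gtrsim n^2$ tubes with $c\in[n/4,3n/4]^2\times\{0\}$. In each of them, choose $\lfloor n/(12L)\rfloor$ disjoint \emph{runs} of $3L$ consecutive integers $k\in[n/8,3n/8]$. For a suitable absolute constant $\gamma_0$, this gives at least $2\gamma_0N/L$ runs. Call a run \emph{clean} if no cell $O$ of its tube at the levels $2k,2k+1$, with $k$ in the run, contains a Steiner point. Different runs involve different cells. Hence at least $\gamma_0N/L$ runs are clean.

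Fix $w\in V_h^c$ and a clean run $\mathcal I$, and let $\mathcal I'$ be its middle third. For $k\in\mathcal I$ we have $V_k:=v(c+2ke)=\cos(\pi k/L)$. Write $\Delta_LU_k=U_{k+L}-2U_k+U_{k-L}$. For $k\in\mathcal I'$,
\[
\Delta_LV_k=-4V_k,\qquad\Delta_LU_k=\sum_{|l|<L}(L-|l|)\,\Delta_1U_{k+l}.
\]
Moreover, $\sum_{\mathcal I'}V_k^2\ge L/2$ and $\sum_{|l|<L}(L-|l|)^2\le L^3$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:lock} give
\begin{align*}
8L\le\sum_{k\in\mathcal I'}|\Delta_LV_k|^2
&\le2\sum_{k\in\mathcal I'}|\Delta_L(V-U)_k|^2+2L^4\sum_{k\in\mathcal I}|\Delta_1U_k|^2\\
&\lesssim\sum_{k\in\mathcal I}|V_k-U_k|^2+\eps L^4\sum_{k\in\mathcal I}E_k .
\end{align*}
Consequently,
\[
\sum_{k\in\mathcal I}\big(J|V_k-U_k|^2+E_k\big)\gtrsim L\min\{J,\ \eps^{-1}L^{-4}\}.
\]
Each point $x=c+2ke$ belongs to an inclusion, so $D_{xx}\gtrsim J$. Summing over the clean runs, we obtain
\[
\|v-\Pi w\|_D^2+a(w,w)\gtrsim N\min\{J,\ \eps^{-1}L^{-4}\}.
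\]
Since $w$ is arbitrary, comparison with \eqref{eqn:vA} proves the lemma.
\end{proof}

Choosing the wavelength $L$ now gives the main theorem.

\begin{theorem}\label{thm:lower}
Let $1/h\ge16$ be a multiple of $8$, let $0<\eps\le\eps_0$ and $J\ge1$, and let $0\le m\le\gamma_0N$. For the mesh $\cT_{h,\eps}$ and the coefficient above, every auxiliary mesh with at most $m$ Steiner points satisfies
\[
\cK(BA)\gtrsim\min\big\{\eps^{-1},\ (J/\eps)^{1/2},\ J(N/m)^2,\ Jh^{-2}\big\},\qquad
\cK(\Bfict A)\gtrsim\eps^{-1}.
\]
\end{theorem}

\begin{proof}
We combine Lemmas~\ref{lem:red} and~\ref{lem:wave}. If $J\eps\ge1$, the choice $L=1$ gives $\cK(BA)\gtrsim\eps^{-1}$. Otherwise take
\[
L=\big\lfloor\min\{(J\eps)^{-1/4},\ \gamma_0N/m,\ n/12\}\big\rfloor\ge1 .
\]
Then $JL^2\le\eps^{-1}L^{-2}$, so $\cK(BA)\gtrsim JL^2$. This proves the first bound.

For the second, note that clean runs exist for $L=1$, so some cell $O$ has no Steiner point. At least one of its vertices $p,q$ comes from a point $p_{i1}$ or $p_{i2}$, and hence belongs to no inclusion. Let $v$ be the nodal basis function at that vertex. Then $\|v\|_A^2\lesssim1$, while \eqref{eqn:link} gives $Q_0(v)\gtrsim\eps^{-1}$. The centroid of a prism that was not merged belongs only to tetrahedral cells, so Lemma~\ref{lem:red} applies.
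\end{proof}

\begin{corollary}\label{cor:sharp}
Let $C_A$ be large enough to admit the meshes $\cT_{h,\eps}$, and let $h$ and $m$ be as in Theorem~\ref{thm:lower}. For a given mesh and coefficient, let $\cK_m$ be the infimum of $\cK(BA)$ over all auxiliary meshes with at most $m$ Steiner points.
\begin{enumerate}
\item Over all meshes that satisfy {\rm({\bf A})} and have an auxiliary mesh without Steiner points, and all coefficients with $1\le\kappa\le J$,
\[
\sup\cK_m\simeq J\min\{(N/m)^2,\ h^{-2}\}.
\]
\item For $\kappa\equiv1$ and $0<\eps\le1$, over all meshes that satisfy {\rm({\bf A})} and {\rm({\bf B}$_\eps$)},
\[
\sup\cK_m\simeq\min\{\eps^{-1/2},\ (N/m)^2,\ h^{-2}\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bound in (1), apply Theorem~\ref{thm:lower} with $\eps=\min\{\eps_0,h^4/J\}$. For (2), apply it with $J=1$ if $\eps\le\eps_0$. If $\eps>\eps_0$, the right side of (2) is at most a constant, and $\cK_m\ge1$.
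\end{proof}

\begin{remark}
The bound on $\cK(BA)$ in Theorem~\ref{thm:lower} survives two natural modifications.
\begin{enumerate}
\item The transfer $\Pi$ may be replaced by any $\Pi'$ with $\|(\Pi'-\Pi)w\|_D^2\lesssim a(w,w)$. Indeed, \eqref{eqn:pistab} persists because $A\lesssim D$, and $Q$ changes by a bounded factor.
\item For $\Badd$, the Steiner points may also subdivide faces and edges, with $\Pi$ still given by the vertex values. The lower bound in Lemma~\ref{lem:red} then needs only $\lambda_{\max}(B_0A)\ge1$. Each point lies in boundedly many closed cells, so only $\gamma_0$ changes.
\end{enumerate}
\end{remark}

\section{Delaunay Subdivisions}\label{sec:del}

We now consider the subdivision rule proposed in \cite{Zhu18}.

\subsection{The 2D Case}

In the plane the rule is safe. We include the short proof for contrast.

\begin{proposition}\label{prop:2d}
Let $K$ be a simple polygon of diameter $\lesssim h$. Suppose that $K$ has a triangulation $\cT_K$ that keeps its edges, with angles at least $\theta$ and altitudes $\gtrsim h$. Then the constrained Delaunay triangulation of $K$ on its own vertices is shape regular, with constants that depend also on $\theta$.
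\end{proposition}

\begin{proof}
A segment in $K$ that joins two vertices must reach the far side of a triangle of $\cT_K$ at its first endpoint. So every Delaunay edge has length $\gtrsim h$. By the law of sines, it suffices to show that the largest circumradius $r$ is $\lesssim h$.

Among the triangles of circumradius $r$, choose one, $T$, whose longest edge $F$ is as long as possible. If $T$ is not obtuse, the angle opposite $F$ lies in $[\pi/3,\pi/2]$, and $r\lesssim h$. So suppose that this angle $\omega$ is obtuse.

If $F$ is an interior edge, the neighboring triangle has opposite angle $\omega'\le\pi-\omega<\pi/2$. Its circumradius is therefore at least $r$, and hence equal to $r$. By the choice of $T$, the edge $F$ is a longest edge of the neighbor. Thus $\omega'\ge\pi/3$ and $r\lesssim h$.

If $F\subset\partial K$, the third vertex of $T$ cannot be interior to the triangle of $\cT_K$ on $F$. So one of the acute angles of $T$ is at least $\theta$, and $r\lesssim h/\sin\theta$.
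\end{proof}

\subsection{A Random 3D Example}

We use the units and the Kuhn triangulation of Section~\ref{sec:lower}. For each $y\in(4,4,4)+8\Z^3$ in $\Omega$, merge the four Kuhn tetrahedra around the edge from $y$ to $y+d_1+d_2$. They form an affine image of the regular octahedron. Its vertices are the corners
\[
x_1=y,\qquad x_2=y+d_1,\qquad x_3=y+d_1+d_2,\qquad x_4=y+d_2
\]
of a square, and the poles $y+(1,1,1)$ and $y-e$.

Four unit cubes at heights $[y_3,y_3+1]$ meet this square only in a corner. In each of them, choose a Kuhn tetrahedron containing that corner. These inclusions are pairwise disjoint. Let $\kappa=J$ on them and $\kappa=1$ elsewhere.

Now move each interior lattice point, independently and uniformly, within a ball of radius $\delta$, where $\delta$ is a small absolute constant. The octahedra remain strictly convex, and ({\bf A}) holds surely. The auxiliary mesh is the Delaunay triangulation of the vertices of each cell, which is almost surely unique. Let $\eps_*/6$ be the smallest volume of its elements.

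\begin{lemma}\label{lem:prob}
For every $\eta>0$ there is a constant $C_\eta$ such that, for all large $n$, we have $C_\eta^{-1}\le\eps_*N^{1/2}\le C_\eta$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Twelve of the fifteen quadruples of vertices of an octahedron span tetrahedra of volume $\gtrsim1$. The other three come from its equatorial parallelograms. Two of these have diagonals of lengths $\sqrt2$ and $\sqrt6$, so they are not inscribed in a circle.

For small $\delta$, these two never give Delaunay elements. Otherwise, write the empty sphere as the zero set of $\lambda|x|^2+\ell(x)$, with $\lambda\ge0$, $\ell$ affine and the coefficients normalized, and let $\delta\to0$. A limit polynomial vanishes at the corners of the parallelogram, which forces $\lambda=0$. It then has opposite signs at the two remaining vertices. This contradicts emptiness, which makes it nonnegative at both.

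It remains to consider $S=\conv\{x_1,\dots,x_4\}$. Condition on $x_1,x_2,x_3$. Let $\Gamma$ be their circumcircle and $r$ its radius. Use cylindrical coordinates in which $\rho$ is the distance to the axis of $\Gamma$ and $\zeta$ is the signed distance to its plane. Then $|S|\simeq|\zeta(x_4)|$. The spheres through $\Gamma$ are
\[
\rho^2+\zeta^2-r^2=2t\zeta,\qquad t\in\R .
\]
At the poles, $\rho=r+O(\delta)$ and $\zeta=\pm1+O(\delta)$. So both poles lie outside the sphere if $|t|\le1/4$, and one lies inside if $|t|\ge1$. Put
\[
Z_\tau(\sigma)=\big\{|\zeta|\le\sigma,\ \ |\rho^2+\zeta^2-r^2|\le2\tau|\zeta|\big\}.
\]
Up to null sets, the event that $S$ is Delaunay and $|\zeta(x_4)|\le\sigma$ contains $\{x_4\in Z_{1/4}(\sigma)\}$ and is contained in $\{x_4\in Z_1(\sigma)\}$.

For small $\sigma$, the part of $Z_\tau(\sigma)$ in a sector of angle $\vartheta$ has volume $2\tau\vartheta\sigma^2$. So the event has probability $\lesssim\sigma^2$. With a fixed positive probability, $\Gamma$ passes within $\delta/2$ of $y+d_2$. In that case the ball in which $x_4$ is distributed contains the part of $Z_{1/4}(\sigma)$ in a sector of fixed angle. Hence the event has probability $\simeq\sigma^2$.

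There are $N/512$ octahedra, and their vertex sets are disjoint. By independence, for small $\sigma$,
\[
\Pr(\eps_*\le\sigma)\le CN\sigma^2,\qquad\Pr(\eps_*>\sigma)\le\exp(-N\sigma^2/C).
\]
The lemma follows.
\end{proof}

\begin{theorem}\label{thm:random}
Let $\eta>0$, and let $n=1/h$ be a sufficiently large multiple of $8$. With probability at least $1-\eta$, the mesh and coefficient of this subsection satisfy, for all $J\ge1$,
\[
\cK(\Bfict A)\simeq h^{-3/2},\qquad\cK(BA)\simeq\min\{J,\ h^{-3/2}\}.
\]
The constants depend also on $\eta$.
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:prob}, where $\eps_*^{-1}\simeq h^{-3/2}$. Lemmas~\ref{lem:red} and~\ref{lem:up1} bound both condition numbers by $C\eps_*^{-1}$.

For the upper bound $J$, let $w$ have the vertex values of $v$, except that $w=v(x_1)$ on the whole of each octahedron. The octahedra are disjoint and all other cells are shape regular tetrahedra. Hence $Q(v)\lesssim J\sum_K(\osc_Kv)^2\lesssim J\|v\|_A^2$.

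For the lower bounds, let $S=\conv\{x_1,\dots,x_4\}$ be the element of smallest volume. The projection of $x_4$ onto the plane of $x_1,x_2,x_3$ is an affine combination $\sum_{i\le3}\mu_ix_i$ with bounded $\mu_i$. Its distance from $x_4$ is $\lesssim\eps_*$. Thus, for $w\in V_h^c$,
\[
\Big|w(x_4)-\sum_{i\le3}\mu_iw(x_i)\Big|^2\lesssim\eps_*\|\nabla w\|_S^2 .
\]
Let $v=1$ at the vertices of the inclusion at $x_4$, and $v=0$ at all other vertices. Then $\|v\|_A^2\lesssim1$ and $v(x_4)-\sum_{i\le3}\mu_iv(x_i)=1$. Therefore
\[
1\lesssim\sum_{i\le4}|v(x_i)-w(x_i)|^2+\eps_*a(w,w).
\]
Since $D_{xx}\gtrsim J$ at $x_1,\dots,x_4$, we get $Q(v)\gtrsim\min\{J,\eps_*^{-1}\}$ and $Q_0(v)\gtrsim\eps_*^{-1}$. Some interior vertices belong to no octahedron, so Lemma~\ref{lem:red} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that, in three dimensions, the regularity assumption ({\bf A}) does not make the vertex-based preconditioners of \cite{Zhu18} robust. For auxiliary meshes that subdivide the cells and keep their faces, the optimal worst-case condition number with $m\le\gamma_0N$ Steiner points is $J\min\{(N/m)^2,h^{-2}\}$. Robustness therefore requires, in the worst case, added nodes in a fixed fraction of the cells, and one node per cell is enough. Auxiliary grids that ignore the cells, as in \cite{Xu96,GWX}, are outside the scope of these lower bounds.

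Two questions remain. First, Theorems~\ref{thm:upper} and~\ref{thm:lower} match when $J\simeq1$, when $J\ge\eps^{-1}$, and when $\eps$ is small enough in terms of $J$, $m$ and $h$. In between, they contain the different terms $J\eps^{-1/2}$ and $(J/\eps)^{1/2}$, and we have not determined the exact joint dependence on $J$ and $\eps$. Second, the cells $O$ of Section~\ref{sec:lower} have coplanar faces, while Theorem~\ref{thm:random} has strictly convex cells but covers only the Delaunay subdivision. We do not know whether Corollary~\ref{cor:sharp} holds when all dihedral angles are required to be less than $\pi$.

\end{document}
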